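# Ultramaximal monotonicity as a compactness property of linear operators

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Throughout, $E$ is a real Banach space, $D$ is a subspace of $E$, and $T\colon D\to E^*$ is a single-valued linear operator, possibly unbounded. We always assume that $T$ is *monotone*, that is, $\langle x,Tx\rangle\ge0$ for all $x\in D$. We write $\widehat x$ and $\widehat E$ for canonical images in the bidual.

**Definition 0.1.** A pair $(v^*,v^{**})\in E^*\times E^{**}$ is *related* to $T$ if
$$\langle Ts-v^*,\widehat s-v^{**}\rangle\ge0\qquad(s\in D).$$
$T$ is *ultramaximal* if every related pair has the form $(Tw,\widehat w)$ with $w\in D$, and *maximal monotone* if this holds for the related pairs with $v^{**}\in\widehat E$. A maximal monotone $T$ is *of type (D)* if every related pair is the norm $\times$ weak\* limit of a bounded net $(Tx_\alpha,\widehat{x_\alpha})$.

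Bauschke and Simons [2] proved that ultramaximal operators have the negative alignment property (NA). Ultramaximality implies type (D), but not conversely (see Phelps and Simons [11]). The two examples treated in [2] are differentiation operators on $L^1[0,1]$, and for both of them the *graph ball*
$$B_T:=\{x\in D\colon\ \|x\|\le1,\ \|Tx\|\le1\}$$
is relatively compact in $E$. This suggests the following question.

**Problem 0.2.** Is ultramaximality a compactness condition on $B_T$?

Weak compactness cannot be the whole answer, as the inverse of the tail operator shows (compare [13], Section 9).

**Example 0.3.** Let $E=c_0$, let $D$ consist of the elements of bounded variation, and put $(Tx)_n:=x_n-x_{n+1}$. Then $2\langle x,Tx\rangle=x_1^2+\sum(x_n-x_{n+1})^2$ and $T(D)=\ell^1$, so $T$ is ultramaximal by [2], Corollary 3.7. However, $B_T$ contains the sequence $(e_1+\dots+e_n)$, which has no weak cluster point.

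We answer Problem 0.2 as follows.

- $T$ is ultramaximal if, and only if, it is of type (D) and $B_T\cap Y$ is relatively weakly compact for every subspace $Y\subset D$ on which $T$ is symmetric (Theorem 1.4).
- If $T$ is ultramaximal then $B_T$ is an Asplund set, and simple martingales with values in $B_T$ converge almost surely in $E$ (Theorem 2.2).
- If $E$ is weakly sequentially complete, for instance $E=L^1[0,1]$, then $T$ is ultramaximal if, and only if, it is maximal monotone and $B_T$ is relatively weakly compact (Corollary 2.3).

When $D=E$, the operator $T$ is continuous and $B_T$ is a neighborhood of $0$, so these become statements about the geometry of $E$. Call $E$ a *supporting space* if there is an ultramaximal linear $T\colon E\to E^*$. Reflexive spaces are supporting. By [2], Remark 3.10, a nonreflexive supporting space fails *property (w)*, which says that all bounded operators from $E$ into $E^*$ are weakly compact. Yao proved reflexivity under additional hypotheses on $T$ ([14], Section 3.2), and asked whether every supporting space is reflexive ([14], Problem 3.21).

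We prove that $E$ is supporting exactly when it has a continuous alternating form all of whose closed isotropic subspaces are reflexive (Theorem 3.2). Such a space is Asplund and has the Radon–Nikodým property (Corollary 3.3).

It can nevertheless be far from reflexive. Every separable Banach space is isomorphic to $E^{**}/\widehat E$ for some supporting $E$, and a separable Banach space is a quotient of a supporting space exactly when its dual is separable (Theorem 4.3). In particular, Problems 3.21 and 3.22 of [14] have negative answers. The James space $J_p$, $1<p<\infty$, is supporting exactly when $p<2$ (Theorem 4.4), so the Asplund and Radon–Nikodým properties together are not sufficient.

Our main tool is a quadratic form on the bidual of the graph of $T$. For continuous skew operators this form goes back to Gossez [6], and Bauschke and Borwein [1] showed that its nonnegativity characterizes type (D). We shall also use two classical results, the second of which is from [12].

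**Theorem 0.4.** *Let $F$ be a Banach space.*

(a) (Helly) *If $z\in F^{**}$, $f_1,\dots,f_n\in F^*$ and $\eta>0$, then there exists $y\in F$ with $\|y\|\le\|z\|+\eta$ that agrees with $z$ on $f_1,\dots,f_n$.*

(b) (Fenchel–Rockafellar) *If $\varphi\colon F\to\mathbb R\cup\{\infty\}$ is proper and convex, $k\colon F\to\mathbb R$ is convex and continuous, and $\varphi+k\ge0$, then $\varphi^*(a)+k^*(-a)\le0$ for some $a\in F^*$.*

## 1. The alternating form of a monotone linear operator

Let $\omega$ be a continuous alternating bilinear form on a Banach space $Z$. A subspace is *isotropic* if $\omega$ vanishes identically on it. Define $\Omega\colon Z\to Z^*$ by $\langle x,\Omega y\rangle:=\omega(x,y)$, and put $Q(z):=\langle\Omega^*z,z\rangle$ for $z\in Z^{**}$. If $\widehat{x_\alpha}\to z$ weak\* then
$$Q(z)=\lim_\alpha\lim_\beta\omega(x_\beta,x_\alpha).\tag{1.0.1}$$
In particular, restricting $\omega$ to a closed subspace $Y$ does not change the values of $Q$ on $Y^{**}$.

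The proof of (b) below adapts the construction of triangular sequences by James [7].

**Lemma 1.1.** *Let $z\in Z^{**}$.*

(a) *$Q(z+\widehat x)=Q(z)$ for all $x\in Z$.*

(b) *Let $j\colon Z\to E$ be bounded and linear, with $j^{**}z\notin\widehat E$. Then there is a bounded sequence $(x_n)$ in $Z$ such that $(jx_n)$ has no weak cluster point in $E$, and $\omega(x_m,x_n)=Q(z)$ whenever $m>n$.*

**Proof.** (a) This follows from (1.0.1), since the limits of $\omega(x_\beta,x)$ and $\omega(x,x_\alpha)$ cancel.

(b) Let $d>0$ be the distance from $j^{**}z$ to $\widehat E$. Suppose that $x_k$ and $f_k$ have been chosen for $k<n$. The Hahn–Banach theorem and Theorem 0.4(a) give $f_n\in E^*$ such that
$$\|f_n\|\le2/d,\qquad\langle f_n,j^{**}z\rangle=1,\qquad\langle jx_k,f_n\rangle=0\quad(k<n).$$
Next choose $x_n\in Z$ with $\|x_n\|\le\|z\|+1$ that agrees with $z$ on $\Omega^*z$, on $\Omega x_k$ for $k<n$, and on $j^*f_k$ for $k\le n$. For $m>n$,
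$$\omega(x_m,x_n)=\langle\Omega x_n,z\rangle=\langle x_n,\Omega^*z\rangle=Q(z).$$
A weak cluster point $x$ of $(jx_n)$ would satisfy $\langle x,f_k\rangle=1$ for all $k$. This is impossible, because $x$ lies in the closed span of the $jx_n$, on which $f_k\to0$ pointwise. ▌

Now let $T$ be maximal monotone. Its graph is closed, so $D$ is a Banach space under the norm $\max(\|x\|,\|Tx\|)$. We take $Z$ to be this space, whose unit ball is $B_T$. We let $j\colon Z\to E$ be the inclusion, and put
$$\omega(x,y):=\langle x,Ty\rangle-\langle y,Tx\rangle.$$
The isotropic subspaces are then those on which $T$ is symmetric. By monotonicity, there are a Hilbert space $H$ and a bounded linear map $R\colon Z\to H$ such that
$$(Rx\mid Ry)=\langle x,Ty\rangle+\langle y,Tx\rangle.$$

**Lemma 1.2.** *Let $(x_\alpha)$ be a bounded net in $Z$ converging weak\* to $z\in Z^{**}$. Put $v^{**}:=j^{**}z$, let $v^*$ be the weak\* limit of $Tx_\alpha$ in $E^*$, and let $\xi$ be the weak limit of $Rx_\alpha$ in $H$. Then*
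$$Q(z)=\lim_\alpha\langle Tx_\alpha-v^*,v^{**}\rangle,\tag{1.2.1}$$
*so that $Q(z)=0$ if $v^{**}\in\widehat E$. Moreover,*
$$2\langle Ts-v^*,\widehat s-v^{**}\rangle=\|Rs-\xi\|^2-Q(z)\qquad(s\in D).\tag{1.2.2}$$

**Proof.** We have $\lim_\beta\omega(x_\beta,x_\alpha)=\langle Tx_\alpha,v^{**}\rangle-\langle x_\alpha,v^*\rangle$, which gives (1.2.1). For $s\in D$,
$$(Rs-Rx_\alpha\mid Rs-Rx_\beta)=2\langle s-x_\alpha,Ts-Tx_\beta\rangle+\omega(s-x_\beta,s-x_\alpha).$$
Take the limit in $\beta$ and then in $\alpha$. By Lemma 1.1(a), the last term tends to $Q(z)$, and (1.2.2) follows. ▌

**Corollary 1.3.** *If $T$ is ultramaximal then $Q\ge0$ on $Z^{**}$, and $Q(z)=0$ exactly when $j^{**}z\in\widehat E$.*

**Proof.** If $Q(z)\le0$ then $(v^*,v^{**})$ is related to $T$ by (1.2.2), so $v^{**}\in\widehat E$. If $v^{**}\in\widehat E$ then $Q(z)=0$ by Lemma 1.2. ▌

We can now identify the gap between type (D) and ultramaximality.

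**Theorem 1.4.** *The following are equivalent.*

(a) *$T$ is ultramaximal.*

(b) *$T$ is maximal monotone of type (D), and $B_T\cap Y$ is relatively weakly compact in $E$ for every subspace $Y\subset D$ on which $T$ is symmetric.*

**Proof.** (a)$\Rightarrow$(b). Constant nets show that $T$ is of type (D). Every net in $B_T\cap Y$ has a subnet converging weak\* to some $z\in Z^{**}$, and $Q(z)=0$ by (1.0.1). By Corollary 1.3, this subnet converges weakly in $E$.

(b)$\Rightarrow$(a). Let $(v^*,v^{**})$ be related to $T$, and take a net $(x_\alpha)$ as in the definition of type (D). Passing to a subnet, we may suppose that it converges weak\* to some $z\in Z^{**}$. Since $Tx_\alpha\to v^*$ in norm, (1.2.1) gives $Q(z)=0$.

If $v^{**}\notin\widehat E$, then Lemma 1.1(b) gives a bounded sequence in $Z$ with isotropic span and no weak cluster point in $E$, contrary to (b). So $v^{**}\in\widehat E$, and maximal monotonicity completes the proof. ▌

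## 2. Compactness properties of the graph ball

If the whole graph ball is relatively weakly compact, type (D) need not be assumed. The proof uses Fitzpatrick's function [5]. The connection between its conjugate and type (D) is due to Marques Alves and Svaiter (see [10]), but we argue directly.

**Theorem 2.1.** *If $T$ is maximal monotone and $B_T$ is relatively weakly compact in $E$, then $T$ is ultramaximal.*

**Proof.** Identify $(E\times E^*)^*$ with $E^*\times E^{**}$. Define a convex function $h$ on this space by
$$h(Ts,\widehat s):=\langle s,Ts\rangle=\tfrac12\|Rs\|^2\qquad(s\in D),$$
and $h:=\infty$ elsewhere.

We first show that $h$ is weak\* lower semicontinuous. By the Krein–Šmulian theorem, it suffices to consider a bounded net $(Tx_\alpha,\widehat{x_\alpha})$ on which $h\le c$, with weak\* limit $(v^*,v^{**})$. We may suppose that $(x_\alpha)$ converges weak\* to some $z\in Z^{**}$. By hypothesis, $v^{**}=\widehat w$ for some $w\in E$, so $Q(z)=0$. From (1.2.2) and maximality, $w\in D$ and $v^*=Tw$. Putting $s=w$ in (1.2.2), we see that $Rx_\alpha\to Rw$ weakly. Hence $h(v^*,v^{**})\le c$, as required.

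It follows that $h=\varphi^*$, where
$$\varphi(y,y^*):=\sup_{s\in D}\big[\langle y,Ts\rangle+\langle s,y^*\rangle-\langle s,Ts\rangle\big].$$
We have $\varphi(0,0)=0$, and maximality gives $\varphi(y,y^*)\ge\langle y,y^*\rangle$.

Now let $(v^*,v^{**})$ be any pair related to $T$. Put $\rho:=\|v^{**}\|+1$ and $r:=\max(\rho,\|v^*\|+1)$. Fix $u^*\in E^*$ and $N\ge1$, put $\varepsilon:=1/(2\rho+N\|u^*\|)$, and define
$$g(y):=\varepsilon\big(\|y\|^2+N|\langle y,u^*\rangle-\langle u^*,v^{**}\rangle|\big),$$
$$k(y,y^*):=g(y)+g^*(v^*-y^*)-\langle y,v^*\rangle.$$
Since $g\ge\varepsilon\|\cdot\|^2$, the convex function $k$ is finite and continuous. Also $k(y,y^*)\ge-\langle y,y^*\rangle$, so $\varphi+k\ge0$. Theorem 0.4(b) gives $w\in D$ such that
$$0\ge h(Tw,\widehat w)+k^*(-Tw,-\widehat w)=g(w)+g^*(v^*-Tw)-\langle w,v^*-Tw\rangle.$$
Thus $v^*-Tw\in\partial g(w)$.

Choose $y\in E$ with $\|y\|\le\rho$ that agrees with $v^{**}$ on $u^*$ and on $v^*-Tw$. Then
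$$\varepsilon\rho^2\ge g(y)\ge g(w)+\langle y-w,v^*-Tw\rangle=g(w)+\langle Tw-v^*,\widehat w-v^{**}\rangle\ge g(w).$$
Consequently $\|w\|\le\rho$ and $|\langle w,u^*\rangle-\langle u^*,v^{**}\rangle|\le\rho^2/N$. The subgradient relation also gives $\|v^*-Tw\|\le\varepsilon(2\|w\|+N\|u^*\|)\le1$, so $w\in rB_T$.

Letting $N\to\infty$, we obtain $\langle u^*,v^{**}\rangle\le\sup_{rB_T}u^*$ for every $u^*\in E^*$. So $v^{**}$ lies in the weak\* closure of $\widehat{rB_T}$, which is contained in $\widehat E$. Maximal monotonicity now gives the result. ▌

Although Example 0.3 rules out the converse, the graph ball of an ultramaximal operator always has the following properties of weakly compact sets. Property (a) is the definition of an *Asplund set*. A *simple martingale* is a martingale with respect to an increasing sequence of finite algebras in a probability space.

**Theorem 2.2.** *Let $T$ be ultramaximal.*

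(a) *For every countable $A\subset B_T$, the space $E^*$ is separable under the seminorm $\sup_{x\in A}|\langle x,\cdot\rangle|$.*

(b) *Every sequence in $B_T$ has a subsequence that is weakly Cauchy in $E$.*

(c) *Every simple martingale with values in $B_T$ converges almost surely in the norm of $E$.*

**Proof.** (a) Let $Y$ be the closed span of $A$ in $Z$, and let $F$ be the closure of $Y$ in $E$. Choose a sequence $(f_k)$ in the unit ball of $E^*$ that norms $F$. Let $W\subset Y^*$ be the closed span of the functionals $f_k|_Y$ and $(\Omega y)|_Y$, $y\in Y$. Then $W$ is separable.

Suppose that $z\in Y^{**}$ annihilates $W$. The inner limits in (1.0.1), taken along a net in $Y$, are all zero, so $Q(z)=0$. By Corollary 1.3, $j^{**}z=\widehat x$ for some $x\in E$. This $x$ is a weak limit of elements of $Y$, so $x\in F$. It is annihilated by every $f_k$, so $x=0$. Hence $z$ annihilates $x^*|_Y$ for every $x^*\in E^*$. By the Hahn–Banach theorem, all these restrictions belong to $W$, which proves (a).

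(b) This follows from (a) by a diagonal argument.

(c) Let $(M_n)$ be the martingale, let $A$ be the set of its values, and define $Y$, $F$ and $f_k$ as above. We use the scalar martingale convergence theorem and the separability of $Y$. For $t$ outside a single null set, $\omega(M_m(t),y)$ converges for every $y\in Y$, and $\langle M_m(t),f_k\rangle$ converges for every $k$. For these $t$, put
$$g_n(t):=\lim_m\omega(M_m(t),M_n(t)).$$
Then $|g_n|\le2$. For $m\ge n$, the martingale property gives $\int\omega(M_m,M_n)=\int\omega(M_n,M_n)=0$. Hence
$$\int g_n=0.\tag{2.2.1}$$

Fix such a $t$. Choose a subnet of the integers along which $g_n(t)$ tends to $\liminf g_n(t)$ and $M_n(t)$ converges weak\* to some $z_t\in Z^{**}$. From (1.0.1) and Corollary 1.3,
$$\liminf_n g_n(t)=Q(z_t)\ge0.$$
Fatou's lemma and (2.2.1) now show that $Q(z_t)=0$ for almost every $t$. By Corollary 1.3 again, $(M_n(t))$ has a weak cluster point $M(t)$ in $E$ for almost every $t$.

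Clearly $M(t)\in F$, $\|M(t)\|\le1$ and $\langle M(t),f_k\rangle=\lim_n\langle M_n(t),f_k\rangle$. Since $(f_k)$ norms the separable space $F$, the function $M$ is strongly measurable. Its conditional expectation on the $n$th algebra agrees with $M_n$ on every $f_k$, and so equals $M_n$. The conditional expectations of a Bochner integrable function converge almost surely in norm (see [4], Chapter V), which proves (c). ▌

**Corollary 2.3.** *Let $E$ be weakly sequentially complete. Then $T$ is ultramaximal if, and only if, $T$ is maximal monotone and $B_T$ is relatively weakly compact.*

**Proof.** Combine Theorems 2.1 and 2.2(b) with the Eberlein–Šmulian theorem. ▌

Thus a maximal monotone linear operator on $L^1[0,1]$ is ultramaximal exactly when its graph ball is uniformly integrable. Some larger spaces have no ultramaximal linear operators, even unbounded ones.

**Corollary 2.4.** *If $E$ contains an isomorphic copy of $\ell^1(\Gamma)$ with $\Gamma$ uncountable, then no single-valued linear $T\colon D\to E^*$ is ultramaximal. This applies to $\ell^\infty$ and $L^\infty[0,1]$.*

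**Proof.** Suppose that $T$ is ultramaximal. If $x^*$ annihilates $D$ then $(x^*,0)$ is related to $T$, so $x^*=0$. Thus $D$ is dense.

Take a bounded family $(e_\gamma)_{\gamma\in\Gamma}$ with $\|\sum a_\gamma e_\gamma\|\ge\sum|a_\gamma|$, and choose $x_\gamma\in D$ with $\|x_\gamma-e_\gamma\|\le1/2$. Some multiple of $B_T$ contains infinitely many $x_\gamma$, and hence a sequence equivalent to the basis of $\ell^1$. This contradicts Theorem 2.2(b). ▌

## 3. Continuous ultramaximal operators

In this section $D=E$. Then $T$ is continuous and maximal monotone (see [2], Theorem 2.1), and $Z$ is $E$ with an equivalent norm.

**Theorem 3.1.** *For a monotone linear $T\colon E\to E^*$, the following are equivalent.*

(a) *$T$ is ultramaximal.*

(b) *$Q(z)>0$ for all $z\in E^{**}\setminus\widehat E$.*

(c) *Every bounded sequence $(x_n)$ such that $\langle x_m,Tx_n\rangle\le\langle x_n,Tx_m\rangle$ for all $m>n$ has a weak cluster point.*

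**Proof.** Corollary 1.3 gives (a)$\Rightarrow$(b), and Lemma 1.1(b) gives (c)$\Rightarrow$(b). By (1.0.1), any weak\* cluster point $z$ of a sequence as in (c) has $Q(z)\le0$, so (b)$\Rightarrow$(c).

Now assume (b), and let $(u^*,z)$ be related to $T$. Choose a bounded net converging weak\* to $z$, and define $v^*$ and $\xi$ as in Lemma 1.2. Mazur's theorem in $H\times\mathbb R$ gives $s_n\in E$ such that $\|Rs_n-\xi\|\to0$ and $\langle v^*-u^*,\widehat{s_n}-z\rangle\to0$. From (1.2.2),
$$0\le2\langle Ts_n-u^*,\widehat{s_n}-z\rangle=\|Rs_n-\xi\|^2-Q(z)+2\langle v^*-u^*,\widehat{s_n}-z\rangle\to-Q(z).$$
So $z\in\widehat E$, and (a) follows from maximal monotonicity. ▌

In particular, $T$ is ultramaximal if, and only if, its skew part is. The "only if" half is [14], Lemma 3.15.

**Theorem 3.2.** *$E$ is supporting if, and only if, there is a continuous alternating form on $E$ all of whose closed isotropic subspaces are reflexive.*

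**Proof.** Necessity follows from Theorem 1.4. Conversely, let $\omega$ be such a form. By Lemma 1.1(b), $Q$ has no zero outside $\widehat E$.

Suppose that $Q(u)>0>Q(v)$. Then $Q(\lambda u+(1-\lambda)v)=0$ for some $\lambda\in(0,1)$, so $\lambda u+(1-\lambda)v\in\widehat E$. Lemma 1.1(a) gives $\lambda^2Q(u)=(1-\lambda)^2Q(v)$, which is absurd. So, replacing $\omega$ by $-\omega$ if necessary, we have $Q>0$ outside $\widehat E$. The skew operator $T:=\frac12\Omega$ has alternating form $\omega$, and it is ultramaximal by Theorem 3.1. ▌

**Corollary 3.3.** *Let $E$ be supporting.*

(a) *Every closed subspace of $E$ is supporting.*

(b) *$E$ is an Asplund space with the Radon–Nikodým property.*

(c) *Every infinite dimensional closed subspace of $E$ contains an infinite dimensional reflexive subspace.*

(d) *There is a bounded linear injection of $E^{**}/\widehat E$ into a Hilbert space.*

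**Proof.** (a) Restrict the form in Theorem 3.2.

(b) By Theorem 2.2(a), separable subspaces of $E$ have separable duals. By Theorem 2.2(c), uniformly bounded simple martingales in $E$ converge, and this characterizes the Radon–Nikodým property (see [4], Chapter V).

(c) Choose linearly independent vectors $x_n$ in the subspace inductively, with $\omega(x_n,x_k)=0$ for $k<n$. Their closed span is isotropic.

(d) By Lemma 1.1(a) and Theorem 3.1, $Q$ induces a continuous positive definite quadratic form on $E^{**}/\widehat E$. ▌

## 4. Nonreflexive supporting spaces

The spaces in this section are $p$-variation versions of Bellenot's $J$-sums [3], and Lemma 4.1 is essentially the known description of their biduals. That every separable Banach space has the form $E^{**}/\widehat E$ is due to Lindenstrauss [9]. What we add is an ultramaximal operator, which comes from Young's integral [15].

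Let $X$ be a separable Banach space, let $\{0\}=X_0\subset X_1\subset\cdots$ be finite dimensional subspaces with dense union, and let $1<p<\infty$. Let $V$ be the Banach space of sequences $x=(x(n))_{n\ge0}$ such that $x(n)\in X_n$ and
$$\|x\|:=\sup_{n_0<\dots<n_k}\Big(\sum_{i=1}^k\|x(n_i)-x(n_{i-1})\|^p\Big)^{1/p}<\infty.$$

Put $(P_Nx)(n):=x(\min(n,N))$. Then $\|x-P_Nx\|$ is the $p$-variation of $x$ on $[N,\infty)$. This tends to $0$, since otherwise we could join infinitely many successive partitions and obtain $\|x\|=\infty$. So the eventually constant sequences are dense, $V$ is separable, and $Lx:=\lim_nx(n)$ defines an operator $L\colon V\to X$ of norm at most $1$. Every element of $X$ is the sum of an absolutely convergent series with terms in $\bigcup X_n$, so $L$ is surjective. Let $V_0$ be its kernel.

For $z\in V^{**}$, let $z^\flat\in V$ be the coordinatewise limit of a bounded net converging weak\* to $z$, and put
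$$\Lambda z:=L^{**}z-\widehat{Lz^\flat}\in X^{**}.$$

**Lemma 4.1.** *The kernel of $\Lambda$ is $\widehat V$, and $\Lambda(V_0^{**})=\widehat X$. Consequently, $V_0^{**}/\widehat{V_0}$ is isomorphic to $X$.*

**Proof.** Clearly $\Lambda$ vanishes on $\widehat V$. For the converse, after subtracting $\widehat{z^\flat}$, we must show that $z^\flat=0$ and $L^{**}z=0$ imply $z=0$. If not, we may suppose that $\|z\|=1$ and choose $f\in V^*$ with $\|f\|=1$ and $\langle f,z\rangle>3/4$.

Fix $M$, and put $\eta:=1/20$. The theorems of Goldstine and Mazur give $x$ in the unit ball of $V$ with
$$\langle x,f\rangle>3/4,\qquad\|P_Mx\|<\eta,\qquad\|Lx\|<\eta.$$
Choose $N>M$ with $\|x-P_Nx\|<\eta$. Let $y(n):=x(n)-x(M)$ for $M<n\le N$, and $y(n):=0$ otherwise. Since $\|x(M)\|<\eta$ and $\|x(N)\|<2\eta$,
$$\|x-y\|\le\|P_Mx\|+\|x-P_Nx\|+\|x(N)-x(M)\|<5\eta.$$
Thus $\|y\|\le2$ and $\langle y,f\rangle>1/2$.

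As $M$ was arbitrary, there are disjointly supported $y_1,y_2,\dots$ with these two properties. Each increment of $y_1+\dots+y_k$ involves at most two of the $y_i$, so $\|\sum y_i\|^p\le2^{p-1}\sum\|y_i\|^p$. Therefore $k/2\le4k^{1/p}$ for all $k$, which is impossible.

If $z\in V_0^{**}$ then $L^{**}z=0$, so $\Lambda z\in\widehat X$. Given $x\in V$, replace its coordinates after the $N$th by zero. The resulting elements form a bounded sequence in $V_0$, and any weak\* cluster point $z$ has $z^\flat=x$ and $\Lambda z=-\widehat{Lx}$. Hence $\Lambda(V_0^{**})=\widehat X$. The last assertion follows from the open mapping theorem. ▌

Let $A\colon X\to\ell^2$ be linear with $\|A\|\le1$. For eventually constant $x,y\in V$, put
$$\omega_A(x,y):=\sum_{n\ge0}\big[(Ax(n+1)\mid Ay(n))-(Ax(n)\mid Ay(n+1))\big].$$

**Lemma 4.2.** *If $1<p<2$ then $\omega_A$ extends to a continuous alternating form on $V$, and the associated quadratic form is*
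$$Q(z)=\|A^{**}\Lambda z\|^2\qquad(z\in V^{**}).\tag{4.2.1}$$

**Proof.** Continuity follows from Young's argument, which we recall. Let $x$ and $y$ be constant from $N\ge1$ on. To a partition $0=n_0<\dots<n_{m+1}=N$, associate the sum
$$\sum_{i=0}^m\big(Ax(n_{i+1})-Ax(n_i)\mid Ay(n_i)\big).$$
Let $I(x,y)$ be its value for the finest partition, so that $\omega_A(x,y)=I(x,y)-I(y,x)$. Deleting an interior point $n_i$ changes the sum by at most
$$c_i:=\|x(n_{i+1})-x(n_i)\|\,\|y(n_i)-y(n_{i-1})\|.$$
By the Cauchy–Schwarz inequality, $\sum_{i=1}^mc_i^{p/2}\le(\|x\|\|y\|)^{p/2}$, so some $c_i$ is at most $m^{-2/p}\|x\|\|y\|$. Delete such points one at a time. The final sum is zero because $y(0)=0$. Hence
$$|I(x,y)|\le\|x\|\|y\|\sum_{m\ge1}m^{-2/p},$$
and the series converges since $p<2$.

Both sides of (4.2.1) are unchanged by adding an element of $\widehat V$ to $z$, so we may suppose that $z^\flat=0$. If $y$ is constant from $N$ on, then
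$$\omega_A(x,y)-(ALx\mid ALy)$$
is a linear function of $x(0),\dots,x(N)$ alone. Thus $\langle\Omega y,z\rangle=(A^{**}L^{**}z\mid ALy)$. By density this holds for all $y\in V$. Letting $\widehat y\to z$ weak\*, we obtain (4.2.1). ▌

**Theorem 4.3.** *Let $X$ be a separable Banach space.*

(a) *There is a separable supporting space $E$ such that $E^{**}/\widehat E$ is isomorphic to $X$.*

(b) *$X$ is isomorphic to a quotient of a supporting space if, and only if, $X^*$ is separable.*

**Proof.** Fix $p\in(1,2)$. Given a sequence $(f_k)_{k\ge1}$ in the unit ball of $X^*$, put $Ax:=(2^{-k}\langle x,f_k\rangle)_k$.

(a) Choose $(f_k)$ to separate the points of $X$, so that $A$ is injective. By Lemmas 4.1 and 4.2, $Q>0$ on $V_0^{**}\setminus\widehat{V_0}$. By Theorem 3.1, the formula $\langle x,Ty\rangle:=\frac12\omega_A(x,y)$ defines an ultramaximal operator on $E:=V_0$. Lemma 4.1 identifies $E^{**}/\widehat E$ with $X$.

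(b) If $X^*$ is separable, choose $(f_k)$ to be norm dense in its unit ball. Then $A^{**}$ is injective, so $Q>0$ on $V^{**}\setminus\widehat V$. Hence $V$ is supporting, and $L$ maps it onto $X$. Conversely, quotients of Asplund spaces are Asplund, so Corollary 3.3(b) shows that a separable quotient of a supporting space has separable dual. ▌

For example, $c_0$ is a quotient of a supporting space, although it cannot be a subspace of one.

If $X=X_n=\mathbb R$ for $n\ge1$, then $V_0$ is the James space $J_p$. Here the restriction on $p$ cannot be removed by choosing a different operator. The proof reduces an arbitrary operator to Young's form, and then uses a lacunary series of the usual kind to show that this form is unbounded.

**Theorem 4.4.** *Let $1<p<\infty$. Then $J_p$ is supporting if, and only if, $p<2$.*

**Proof.** Sufficiency was shown in the proof of Theorem 4.3(a). Suppose that $p\ge2$ and that $\omega$ is the form of a continuous ultramaximal operator on $J_p$. Let $s_n$ be the indicator function of $\{1,\dots,n\}$. By Lemma 4.1, $(s_n)$ has only one weak\* cluster point $z$, and $z\notin\widehat{J_p}$. Hence
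$$c:=Q(z)=\lim_n\lim_m\omega(s_m,s_n)>0.$$

Given $N$ and $\varepsilon>0$, we can therefore choose $n_1<\dots<n_N$ such that $|\omega(s_{n_l},s_{n_k})-c|<\varepsilon$ whenever $k<l$. The map $\sum a_ks_k\mapsto\sum a_ks_{n_k}$ is an isometry. Letting $\varepsilon\to0$, we see that the alternating form $\omega_0$ determined by $\omega_0(s_l,s_k)=1$ for $k<l$ has norm at most $\|\omega\|/c$ on the finitely supported sequences. Evaluation on the $s_k$ shows that
$$\omega_0(x,y)=\sum_n\big[x(n+1)y(n)-x(n)y(n+1)\big].$$

Now let $K\ge1$, $N:=2^{K+2}$ and $\theta_k:=2\pi2^k/N$. For $0\le n\le N$, put
$$x(n):=\sum_{k=0}^K2^{-k/2}\sin n\theta_k,\qquad y(n):=\sum_{k=0}^K2^{-k/2}(\cos n\theta_k-1).$$
Both vanish at $0$ and $N$, and we extend them by zero. If $0\le n<m\le N$ and $\delta:=(m-n)/N$, then the increments of $x$ and $y$ from $n$ to $m$ have absolute value at most
$$\sum_{k\ge0}2^{-k/2}\min(2,\,2\pi2^k\delta)\le C\delta^{1/2},$$
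where $C$ is an absolute constant. Since $p\ge2$, it follows that $\|x\|,\|y\|\le C$. On the other hand, distinct frequencies are orthogonal and $0<\theta_k\le\pi/2$, so
$$\omega_0(x,y)=\sum_{k=0}^K2^{-k}N\sin\theta_k\ge4(K+1).$$
For large $K$, this contradicts the boundedness of $\omega_0$. ▌

**Remark 4.5.** Let $1<p<2$, and let $T$ be the skew ultramaximal operator on $J_p$ constructed above. Then $-T$ is maximal monotone and has the same isotropic subspaces, but it is not ultramaximal, by Theorem 3.1. So type (D) cannot be omitted from Theorem 1.4(b).

Also, by [14], Corollary 3.6, the sum of $\varepsilon T$ and the duality map is surjective for every $\varepsilon>0$ and every equivalent norm on $J_p$. By James's theorem, the duality map alone is never surjective on this space.

**Remark 4.6.** If $\dim E^{**}/\widehat E=1$, the obstruction found in [2], Remark 3.10 is the only one: *$E$ is supporting if, and only if, it fails property (w).*

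To see sufficiency, let $U\colon E\to E^*$ be bounded and not weakly compact. Put $\omega(x,y):=\langle x,Uy\rangle-\langle y,Ux\rangle$, and take $z\in E^{**}\setminus\widehat E$. The proof of (1.2.1) does not use monotonicity, and gives
$$Q(z)=\langle z,U^{**}z-\widehat{v^*}\rangle,$$
where $v^*$ is the restriction of $U^{**}z$ to $E$. The functional $U^{**}z-\widehat{v^*}$ vanishes on $\widehat E$, and it is nonzero since $U$ is not weakly compact. Hence $Q(z)\ne0$, and one of $\pm\Omega$ is ultramaximal by Theorem 3.1.

This equivalence already fails when $\dim E^{**}/\widehat E=2$. For $1<p<2$, the space $J_p\times J_2$ fails property (w), because $J_p$ does, but it is not supporting, by Corollary 3.3(a) and Theorem 4.4. For more on property (w) in spaces of James type, see Leung [8].
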